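\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fac}{fac}
\DeclareMathOperator{\vol}{vol}

\title[Random Sections of the Cone of Nonnegative Forms]{Polyhedral Approximation of Random Sections of the Cone of Nonnegative Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a degree $2d\geq 4$. Among the $m$ dimensional spaces of forms in $n$ variables that contain $(x_1^2+\ldots+x_n^2)^d$, choose one from the Haar measure of the $L_2$ inner product. We ask how many facets are needed to approximate its cone of nonnegative forms. For large $n$ and with high probability, we determine the logarithm of this number up to a factor depending only on $d$, for every $m\geq3$ and every approximation ratio. At a fixed ratio the number of facets is $e^{\Theta(m)}$ up to $m=n$, and stays at $e^{\Theta(n)}$ up to $m=n^3$, whatever the degree. Then it becomes superexponential: it equals $(m/n^3)^{n/4}e^{O(n)}$ until $m$ reaches half the dimension of the space of all forms.
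\end{abstract}

\maketitle

\section{Introduction}

Write $P_{n,2d}$ for the space of real forms of degree $2d$ in $n$ variables, $N$ for its dimension, and $r$ for the form $(x_1^2+\ldots+x_n^2)^d$. To replace the condition $f\geq0$ on a subspace $E\subseteq P_{n,2d}$ by finitely many linear inequalities, one approximates the nonnegative cone of $E$ by a polyhedral cone. This note is about how the number of inequalities grows with the dimension of $E$.

We work in the setting of Erg\"ur \cite{ergur}. Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and give $P_{n,2d}$ the inner product of $L_2(\sigma)$. For a subspace $E$ containing $r$, put
$$ \widetilde{P}os_E:=\Big\{f\in E: f\geq0,\ \int f\,d\sigma=1\Big\}. $$
For $\rho>1$, let $\fac(E,\rho)$ be the least number of facets of a polytope $K$ with
\begin{equation}\label{sandwich}
\widetilde{P}os_E-r\subseteq K\subseteq\rho\,(\widetilde{P}os_E-r).
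\end{equation}

The results of \cite{ergur} concern the two ends of the range of $m=\dim E$. For the whole space and fixed $d$, Theorem 1.2 there gives the lower bound $\exp(\Omega(n\rho^{-1/d}))$. For fixed $m$, Theorem 1.4 there states the upper bound $O(n^{m-2})$ at the ratio $(1+n/m)^{3m/n}$. In between, \cite[Remark 3.2]{ergur} observes that point evaluations have comparable norms on a Haar random subspace of dimension $m>8n$, and leaves such subspaces aside.

We find the number of facets for these subspaces. Let $U$ be the hyperplane of forms of mean zero. By a \emph{random section of dimension $m$} we mean $E=\mathbb{R}r\oplus F$, where $F$ is a Haar random subspace of $U$ of dimension $m-1$. The answer is expressed through
$$ \kappa:=(m-1)\min\Big\{n,\frac{N-1}{N-m}\Big\},\qquad L:=1+\sqrt{\frac{\kappa}{n^3}},\qquad j:=\min\{m-2,\,n-1\}. $$
The first minimum is $n$ if $m=N$. For $m\leq N/2$ the number $\kappa$ is within a factor $2$ of $m$. Our first theorem covers the ratios up to $1+L$.

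\begin{thm}\label{fine}
For each $d\geq2$ there are $c,C>0$ such that the following holds for $n\geq C$ and $3\leq m\leq N$. With probability at least $1-4e^{-n}$, a random section $E$ of dimension $m$ satisfies
$$ \Big(\frac{cL}{\eps}\Big)^{j/2}\leq\fac(E,1+\eps)\leq\Big(\frac{CL}{\eps}\Big)^{j/2}\qquad\text{for all }0<\eps\leq L. $$
\end{thm}

The second theorem covers the remaining ratios.

\begin{thm}\label{coarse}
Under the same assumptions and with the same probability, for all $\rho\geq1+L$,
$$ c\,(\log m+\ell_1+\ell_2)\leq\log\fac(E,\rho)\leq C\,(\log m+\ell_1+\ell_2), $$
where
$$ \ell_1:=\min\Big\{\frac{n}{\rho^{1/d}},\ \frac{\kappa}{\rho^2}\Big\},\qquad \ell_2:=\min\Big\{\frac{n^d}{\rho},\ \Big(\frac{\kappa}{\rho^2}\Big)^{1/3}\Big\}. $$
\end{thm}

When $m>n$, both upper bounds are attained by inequalities $f(x)\geq-1$ at a set of points $x$ chosen before $E$ is drawn. The lower bounds apply to all polytopes, however they are adapted to $E$. At a fixed ratio the theorems give three regimes.

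\begin{cor}\label{fixed}
Fix $d\geq2$ and $\rho>1$. With probability tending to $1$ as $n\to\infty$, a random section of dimension $m$ satisfies
$$ \log\fac(E,\rho)=\begin{cases}\Theta(m), & 3\leq m\leq n,\\ \Theta(n), & n\leq m\leq n^3,\\ \frac n4\log(\kappa/n^3)+O(n), & n^3\leq m\leq N.\end{cases} $$
The implied constants depend on $d$ and $\rho$.
\end{cor}

So the exponential lower bound of \cite{ergur} already holds for typical sections of dimension $n$. For typical sections it can be improved to a superexponential bound exactly when $m/n^3\to\infty$. In the middle regime its dependence on the ratio is also the right one: if $n\leq m\leq n^3$ and $4\leq\rho\leq\sqrt{m/n}$, Theorem \ref{coarse} gives $\log\fac(E,\rho)=\Theta(n\rho^{-1/d})$. The growth in the last regime stops at codimension $N/n$, where the count is $n^{(d-1)n/2}e^{O(n)}$.

\begin{ex}(Quartics)
Let $d=2$, so that $N$ has order $n^4$, and fix $\rho$. A typical section needs $e^{\Theta(n)}$ facets if $m=n^3$, $n^{n/4}e^{O(n)}$ facets if $m=\lfloor N/2\rfloor$, and $n^{n/2}e^{O(n)}$ facets if $m\geq N-n^3$.
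\end{ex}

\begin{ex}(Fixed Dimension)
Fix $d\geq2$ and $m\geq3$. At the ratio $(1+n/m)^{3m/n}$ of \cite[Theorem 1.4]{ergur}, a typical section needs $\Theta\big((n/\log n)^{(m-2)/2}\big)$ facets.
\end{ex}

Here is where $n^3$ comes from. The form $\ip xv^{2d-2}(\abs x^2-\ip xv^2)$ is nonnegative, has mean of order $n^{1-d}$, and has a nondegenerate zero at the unit vector $v$. Because its mean is so small, an approximating polytope has to locate this zero very precisely. Projecting the form to a random section and rescaling changes it by about $\sqrt{n^3/\kappa}$ in the supremum norm. The upper bounds show that the section contains nothing worse.

The closest work besides \cite{ergur} concerns quadratics. Aubrun and Szarek \cite{AS} showed that the complex semidefinite cone needs $e^{\Theta(n)}$ facets at a constant ratio, and that random nets of the sphere do better here than the estimate for arbitrary nets suggests. Our use of averages over caps extends their idea to higher degree. Lower bounds for projections of polytopes, which we do not consider, are in \cite{BFPS,fawzi}. The constructions for general convex bodies \cite{BI,thrifty} give bounds exponential in $m$ at a fixed ratio. For $m=o(n)$ a random section is nearly a ball by Milman's form of Dvoretzky's theorem \cite{milman}, so the first regime of Corollary \ref{fixed} is to be expected. What is added in that range is the lower bound for arbitrarily small $\eps$.

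The second section collects the tools that we quote. The third section proves two properties of a random section, from which most of the rest follows deterministically. We prove the lower bounds in the fourth section and the upper bounds in the fifth. The last section shows that, for $m\leq n$ and a fixed ratio, uniform sampling typically needs exponentially many points in $n$. This contradicts the sample size stated in \cite[Theorem 1.6]{ergur}.

\section{Nets, Random Subspaces and Concentration}

From now on $d\geq2$ is fixed and $n$ is large in terms of $d$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We identify forms with their restrictions to the sphere. Thus $r=1$, and $P_{n,2d}$ consists of the even polynomials of degree at most $2d$. The symbols $\max f$, $\norm f_p$ and $\nabla f$ refer to the sphere. We put
$$ D=\dim U=N-1,\qquad k=\dim F=m-1. $$
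Note that $cn^{2d}\leq D\leq Cn^{2d}$, that $k\leq\kappa\leq nD$, and that $L\leq Cn^{d-1}$.

The sets $\{p>0\}$ with $p\in P_{n,2d}$ have VC-dimension at most $N$, so the theorem of Haussler and Welzl \cite{HW} applies to them (see \cite[Section 10.2]{matousek}). It was used for polytope approximation in \cite{naszodi} and \cite{ergur}.

\begin{thm}\label{net}
Let $\nu$ be a probability measure on $S^{n-1}$ and let $0<\theta\leq\frac12$. There is a set of at most $CN\theta^{-1}\log(1/\theta)$ points that meets every set $\{p>0\}$, $p\in P_{n,2d}$, of $\nu$-measure at least $\theta$.
\end{thm}

We call such a set a \emph{$\theta$-net for $\nu$}. The next result is Gordon's escape theorem \cite{gordon}, in the form of \cite[Theorem 9.4.7]{vershynin}.

\begin{thm}\label{escape}
Let $S$ be a closed subset of the unit sphere of $U$, and let $g$ be a standard Gaussian vector in $U$. If $\mathbb{E}\sup_{f\in S}\ip gf\leq c\sqrt{D-k}$, then $F\cap S=\emptyset$ with probability at least $1-2e^{-c(D-k)}$.
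\end{thm}

We also use the theorem of Bronshtein and Ivanov \cite{BI}.

\begin{thm}\label{BI}
Let $k\geq2$ and $0<\delta\leq1$. Every convex body in the unit ball of $\mathbb{R}^k$ contains a polytope with at most $(C/\delta)^{(k-1)/2}$ vertices whose Hausdorff distance from the body is at most $\delta$.
\end{thm}

Let $s_\alpha$ be the measure of a cap of angular radius $\alpha\leq\pi/2$. Since $1-x_1^2$ has the Beta$(\frac{n-1}2,\frac12)$ distribution under $\sigma$,
\begin{equation}\label{cap}
\frac1{2n}\sin^{n-1}\alpha\leq s_\alpha\leq\frac12\sin^{n-1}\alpha .
\end{equation}
By the usual packing argument, $(C/\alpha)^{n-1}$ such caps cover the sphere.

On a great circle, $p\in P_{n,2d}$ is a trigonometric polynomial of degree at most $2d$. By Bernstein's inequality its first two derivatives are bounded by $2d\norm p_\infty$ and $4d^2\norm p_\infty$. Concentration of Lipschitz functions \cite{ledoux} then gives
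\begin{equation}\label{levy}
\sigma\{f\geq s\norm f_\infty\}\leq e^{-cns^2}\qquad(0\neq f\in U,\ s\geq0).
\end{equation}
The same bound holds for linear functions. Finally, Gaussian hypercontractivity \cite[Theorem 5.10]{janson} and integration in polar coordinates give
\begin{equation}\label{holder}
\norm p_2\leq C\norm p_1\qquad(p\in P_{n,2d}).
\end{equation}

\section{Convex Geometry of a Random Section}

We have $\widetilde{P}os_E-r=\{f\in F:f\geq-1\}$. Write a polytope with the origin in its interior as $K=\{f\in F:\lambda_i(f)\geq-1\text{ for all }i\}$, with $\lambda_i$ linear. Comparing gauges, we see that \eqref{sandwich} is equivalent to
\begin{equation}\label{dual}
\frac1\rho\max f\leq\max_i\lambda_i(f)\leq\max f\qquad(f\in F).
\end{equation}
Call a finite set $X\subset S^{n-1}$ a \emph{$\rho$-test set} if $\max f\leq\rho\max_Xf$ for all $f\in F$.

\begin{lem}\label{test}
Every $\rho$-test set $X$ satisfies $\abs X\geq\fac(E,\rho)\geq m$, and there is one with $\abs X\leq m\fac(E,\rho)$.
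\end{lem}

\begin{proof}
The evaluations at the points of a test set satisfy \eqref{dual}, and a polytope of dimension $k$ has at least $m$ facets. Conversely, the right inequality in \eqref{dual} says that each $\lambda_i$ lies in the convex hull of the point evaluations. By Carath\'eodory's theorem it is a convex combination of $m$ of them. The points that occur form a $\rho$-test set.
\end{proof}

For $v\in S^{n-1}$, let $Z_v\subset U$ be the space of mean zero forms that depend only on $t=\ip xv$. The orthogonal projection $f^v$ of $f\in U$ to $Z_v$ is the average of $f$ over the orthogonal maps fixing $v$. Evaluation at $v$ is represented on $U$ by a form $\phi(v)\in Z_v$, and $\norm{\phi(v)}_2=\sqrt D$ (see \cite[Section 3]{ergur}).

The even moments of $\sqrt n\,t$ are at most those of a standard Gaussian, and converge to them. Hence the Gram matrix of $1,nt^2,\ldots,(nt^2)^d$ has a positive definite limit, and
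\begin{equation}\label{coef}
y=\sum_{i=0}^da_it^{2i}\quad\Longrightarrow\quad\abs{a_i}\leq Cn^i\norm y_2 .
\end{equation}
We use the following basis of $Z_v$:
$$ p_{i,v}:=t^{2i}-b_i,\qquad b_i:=\int t^{2i}\,d\sigma\qquad(1\leq i\leq d). $$
Both $b_i$ and $\norm{p_{i,v}}_2$ are at most $Cn^{-i}$. If $\lambda$ is a linear functional on $U$, then the function $v\mapsto\lambda(p_{i,v})$ is an even polynomial of degree at most $2d$ and of mean zero, so it belongs to $U$.

Let $\Pi_F$ be the orthogonal projection to $F$, and put
$$ T:=\frac Dk\,\Pi_F,\qquad\eta:=\sqrt{n/\kappa}. $$
The first property of a random section describes the action of $T$ on all the spaces $Z_v$ at once.

\begin{lem}\label{iso}
With probability at least $1-e^{-n}$, the following hold for all $v\in S^{n-1}$.
\begin{enumerate}
\item Every $f\in F$ satisfies $\norm{f^v}_2\leq C\sqrt{(k+n)/D}\,\norm f_2$. In particular, $\norm f_\infty\leq C\sqrt{k+n}\,\norm f_2$.
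\item If $k\geq n$, then $\norm{(T-I)p_{i,v}}_\infty\leq Cn^{d-i}\eta$ for $1\leq i\leq d$.
\end{enumerate}
\end{lem}

\begin{proof}
For a fixed unit vector $y\in U$, the variable $\norm{\Pi_Fy}_2^2$ is distributed as $V_1/(V_1+V_2)$, where $V_1,V_2$ are independent chi-square variables with $k$ and $D-k$ degrees of freedom. So $\ip{(T-I)y}y$ is distributed as
$$ \frac{(D-k)(V_1-k)-k\,(V_2-(D-k))}{k\,(V_1+V_2)} . $$
We apply the bound $\mathbb{P}(\abs{\chi^2_\nu-\nu}>2\sqrt{\nu s}+2s)\leq2e^{-s}$ of \cite{LM} to $V_1$, $V_2$ and $V_1+V_2$, with $s$ a large constant multiple of $n$. Outside an event of probability $6e^{-s}$ we get $V_1+V_2\geq D/2$ and
$$ \abs{\ip{(T-I)y}y}\leq C\eta',\qquad\eta':=\sqrt{\frac{n(D-k)}{kD}}+\frac nk . $$
Cover the sphere by $C^n$ caps of radius $1/(4d)$. By polarization and a union bound, with probability at least $1-e^{-n}$,
$$ \abs{\ip{(T-I)p_{i,v}}{p_{i',u}}}\leq C\eta'n^{-i-i'} $$
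for all $i,i'$ and all centers $u,v$. By Bernstein's inequality in each of the variables $u$ and $v$, the bound extends to all $u,v$ at the cost of a factor $4$. Now \eqref{coef} gives
\begin{equation}\label{bilinear}
\abs{\ip{(T-I)y}{y'}}\leq C\eta'\norm y_2\norm{y'}_2\qquad(y\in Z_v,\ y'\in Z_u).
\end{equation}

Taking $y'=y$ we get $\norm{\Pi_Fy}_2^2\leq\frac kD(1+C\eta')\norm y_2^2\leq C\frac{k+n}D\norm y_2^2$. Since $\norm{f^v}_2^2=\ip f{\Pi_Ff^v}$ and $f(v)=\ip{f^v}{\phi(v)}$, this proves (1).

For (2) we take $y=p_{i,v}$ and $y'=\phi(u)$ in \eqref{bilinear}, and check that $\eta'\leq C\eta$. The first term of $\eta'$ is at most $\eta$. For the second it suffices that $n\kappa\leq2k^2$. If $k\leq D/2$, this follows from $\kappa\leq2k$ and $n\leq k$. Otherwise it follows from $\kappa\leq nk$ and $n^2\leq k$.
\end{proof}

\subsection{The Size of a Form That Is Bounded Above on a Net}

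The second property is that a form in $F$ which is at most $1$ on a net has a small $L_2$ norm. We begin with what is true in all of $U$.

\begin{lem}\label{weight}
Let $X$ be a $\theta$-net for $\sigma$, with $\theta\leq1/D$. For $f\in U$ and nonnegative $W\in L_2(\sigma)$,
$$ \norm f_2\leq C\max_Xf,\qquad\int fW\,d\sigma\leq C\big(\norm W_1+\sqrt{D\theta}\,\norm W_2\big)\max_Xf . $$
\end{lem}

\begin{proof}
The set $A=\{f>\max_Xf\}$ misses $X$, so $\sigma(A)<\theta$. As $f$ has mean zero, \eqref{holder} gives
$$ c\norm f_2\leq\int f_+\,d\sigma\leq(\max_Xf)_++\sqrt\theta\,\norm f_2 , $$
which proves the first claim. For the second, bound $f$ by $\max_Xf$ outside $A$ and by $\sqrt D\norm f_2$ on $A$, and use $\int_AW\,d\sigma\leq\sqrt\theta\norm W_2$.
\end{proof}

For each integer $1\leq\ell\leq n$ we fix an $(e^{-\ell}/D)$-net $X_\ell$ for $\sigma$ with $\abs{X_\ell}\leq n^Ce^\ell$. The next lemma bounds the mean width of the polytope it defines. For $\ell=n$ the order agrees with that of the volume radius of the base of the nonnegative cone, found by Blekherman \cite{blekherman}. The proof is a second moment computation of the kind used for spin glasses at high temperature \cite{ALR}.

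\begin{lem}\label{width}
If $g$ is a standard Gaussian vector in $U$, then
$$ \mathbb{E}\sup\{\ip gf:f\in U,\ \max_{X_\ell}f\leq1\}\leq C\sqrt{D/\ell}. $$
\end{lem}

\begin{proof}
Let $H=g/\sqrt D$. The values $H(x)$ are standard normal, and their covariance $\xi=\ip{\phi(x)}{\phi(y)}/D$ is a function of $t=\ip xy$. Applying \eqref{coef} to $\phi(x)$ gives
$$ \abs\xi\leq Cn^{-d}(1+nt^2)^d\leq C(1+nt^2)/n . $$
Put $\beta^2=c\ell$, with $c\leq1$ so small that $\beta^2\abs\xi\leq(1+nt^2)/8$. Define
$$ W=e^{\beta H-\beta^2/2},\qquad R=W-1-\beta H, $$
and let $\Pi_UR$ be the orthogonal projection of $R$ from $L_2(\sigma)$ to $U$. If $f\in U$ and $\max_{X_\ell}f\leq1$, Lemma \ref{weight} gives
$$ \beta\ip Hf=\int fW\,d\sigma-\ip f{\Pi_UR}\leq C\big(\norm W_1+e^{-\ell/2}\norm W_2+\norm{\Pi_UR}_2\big). $$
It remains to show that the right side has bounded expectation. We have $\mathbb{E}\norm W_1=1$ and $\mathbb{E}\norm W_2^2=e^{\beta^2}\leq e^\ell$. Also $\mathbb{E}R(x)R(y)=e^{\beta^2\xi}-1-\beta^2\xi$, which is at most $\beta^4\xi^2e^{\beta^2\abs\xi}$ in absolute value. The kernel of $\Pi_U$ is $D\xi$, so
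$$ \mathbb{E}\norm{\Pi_UR}_2^2\leq CDn^{2-3d}\int(1+nt^2)^{3d}e^{nt^2/8}\,d\sigma\leq Cn^{2-d}\leq C . $$
The integral is bounded by comparison with Gaussian moments, and the last step uses $d\geq2$.
\end{proof}

\begin{lem}\label{radius}
With probability at least $1-e^{-n}$, for all $f\in F$ and $1\leq\ell\leq n$,
$$ \norm f_2\leq C\min\Big\{1,\sqrt{\frac\kappa{k\ell}}\Big\}\max_{X_\ell}f . $$
\end{lem}

\begin{proof}
The bound with $1$ in place of the minimum is in Lemma \ref{weight}. It suffices when $D-k\leq D/n$, because then $\kappa=kn$. Otherwise $\kappa/k=D/(D-k)$. Let $S$ be the set of unit vectors $f\in U$ with $\max_{X_\ell}f\leq c\sqrt{\ell(D-k)/D}$. If $c$ is small, Lemma \ref{width} shows that $S$ satisfies the hypothesis of Theorem \ref{escape}. So $F$ misses $S$ for every $\ell$, except with probability $2ne^{-cD/n}\leq e^{-n}$.
\end{proof}

In the rest of the paper we assume the conclusions of Lemmas \ref{iso} and \ref{radius}. For any fixed $C_0$ and $k\leq C_0n$ we have $\kappa\leq2k$ and $L\leq2$, and the two lemmas give
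\begin{equation}\label{round}
c\sqrt n\,\norm f_2\leq\max f\leq\norm f_\infty\leq C\sqrt n\,\norm f_2\qquad(f\in F).
\end{equation}
Here $C$ depends also on $C_0$.

\section{Lower Bounds on the Number of Facets}

We first treat the case $k\geq C_0n$. Here $C_0$ is a large constant, depending only on $d$, which makes $\eta\leq C_0^{-1/2}$ as small as the next two proofs require.

\begin{lem}\label{cover}
Let $k\geq C_0n$ and $0<\eps\leq L$, and let $X$ be a $(1+\eps)$-test set. For every $v\in S^{n-1}$ there is $u\in X$ with $1-\ip uv^2\leq C\eps/L$.
\end{lem}

\begin{proof}
Write $s=1-\ip xv^2$. For $0<\gamma\leq1$ consider the element
$$ f=T\big(p_{d,v}-(1-\gamma)p_{d-1,v}\big)=(1-s)^{d-1}(\gamma-s)+z $$
of $F$, where the last equality defines $z\in P_{n,2d}$. By Lemma \ref{iso},
$$ \norm z_\infty\leq C(n^{-d}+\eta)+C(1-\gamma)(n^{1-d}+n\eta). $$
Since $n\eta=1/(L-1)$ and $n^{1-d}\leq C/L$, there is a constant $C_1\geq1$ such that $\norm z_\infty\leq C_1/L$ whenever $L\geq2$.

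Suppose first that $\eps>1/6$, and put $\gamma=13C_1\eps/L$. If $\gamma\geq1$ there is nothing to prove. Otherwise $L\geq2$, and $f(v)\geq\gamma-C_1/L>(1+\eps)C_1/L$. Wherever $s\geq\gamma$ we have $f\leq C_1/L$. So $X$ contains a point with $s<\gamma$.

Now let $\eps\leq1/6$. Put $\delta=1/(90d^3)$ and $\gamma=\min\{1,C_1/(\delta L)\}$. Then $\norm z_\infty\leq\delta\gamma$. For $\gamma<1$ this follows from the choice of $C_1$, and for $\gamma=1$ from the smallness of $\eta$.

Next we remove the gradient of $z$ at $v$. For $w\perp v$ let $q_w=\ip xv^{2d-1}\ip xw$. This is $1/(2d)$ times the derivative of $v\mapsto p_{d,v}$ in the direction $w$. Lemma \ref{iso} and Bernstein's inequality in the variable $v$ give $\norm{(T-I)q_w}_\infty\leq C\eta\abs w$. As $\nabla q_w(v)=w$, the linear map $w\mapsto\nabla(Tq_w)(v)$ of $v^\perp$ differs from the identity by at most $C\eta\leq\frac12$ in norm. So there is $w$ with
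$$ \nabla(Tq_w)(v)=-\nabla z(v),\qquad\norm{Tq_w}_\infty\leq2\abs w\leq8d\delta\gamma . $$
We add $Tq_w$ to both $f$ and $z$. Then $f$ is still in $F$, while $\nabla z(v)=0$ and $\norm z_\infty\leq9d\delta\gamma$. In particular $0<f(v)\leq\frac32\gamma$.

The function $z$ is even, and the distance from $x$ to $\{v,-v\}$ is at most $\frac\pi2\sqrt s$. The bound on second derivatives therefore gives $\abs{z(x)-z(v)}\leq5d^2s\norm z_\infty\leq\gamma s/2$. Hence
$$ f(v)-f(x)\geq\gamma-(1-s)^{d-1}(\gamma-s)-\frac{\gamma s}2\geq\frac{\gamma s}2+s(1-s)^{d-1}. $$
At some point of $X$ the left side is at most $\eps f(v)\leq\frac32\eps\gamma$. At that point the first term on the right shows that $s\leq3\eps\leq\frac12$. The second term then shows that $s\leq2^d\eps\gamma\leq C\eps/L$.
\end{proof}

By \eqref{cap}, the set $X$ in Lemma \ref{cover} has at least $(cL/\eps)^{(n-1)/2}$ points. Since $m\leq C^{n-1}$, Lemma \ref{test} gives the lower bound of Theorem \ref{fine} for $k\geq C_0n$.

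For larger ratios we use similar forms, centered at a random point. The first half of the next proof adapts the proof of \cite[Theorem 1.2]{ergur}, which follows an idea of Barvinok.

\begin{lem}\label{far}
Let $k\geq C_0n$ and $\rho\geq1+L$. Every $\rho$-test set $X$ satisfies $\log\abs X\geq c(\ell_1+\ell_2)$.
\end{lem}

\begin{proof}
Let $\ell$ be a large constant multiple of $\log\abs X$, so that $\ell\geq1$. For fixed $u$, the function $v\mapsto((T-I)p_{i,v})(u)$ lies in $U$ and is bounded by $Cn^{d-i}\eta$. By \eqref{levy} with $s=\sqrt{\ell/n}$ and a union bound, there is $v$ such that
$$ \ip uv^2\leq\frac\ell n,\qquad\abs{((T-I)p_{i,v})(u)}\leq Cn^{d-i}\sqrt{\frac\ell\kappa}\qquad(u\in X,\ 1\leq i\leq d). $$
The form $f=Tp_{d,v}\in F$ has $f(v)\geq1-Cn^{-d}-C\eta\geq\frac12$. Therefore
$$ \frac1{2\rho}\leq\max_Xf\leq\Big(\frac\ell n\Big)^d+C\sqrt{\frac\ell\kappa}, $$
which gives $\ell\geq c\ell_1$.

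In proving $\ell\geq c\ell_2$ we may thus assume $\ell_2>\max\{1,\ell_1\}$. Then $\kappa/\rho^2\geq\ell_2^3>\ell_1$, so $\ell_1=n\rho^{-1/d}$. It follows that $\kappa\geq\rho^2\ell_1^3=n^3\rho^{2-3/d}\geq n^3$, that is, $\eta\leq1/n$. As $\rho\geq L$ implies $\ell_2\leq n$, we may also assume that $\ell/n$ is less than a small constant. Take
$$ f=T\Big(p_{d,v}-\frac\ell n\,p_{d-1,v}\Big). $$
Then $f(v)\geq1-\ell/n-Cn^{-d}-C\ell\eta\geq\frac12$. On $X$ we have $t^{2d}-\frac\ell nt^{2d-2}\leq0$, so
$$ \frac1{2\rho}\leq\max_Xf\leq\frac{C\ell}{n^d}+C\sqrt{\frac{\ell^3}\kappa}. $$
This gives $\ell\geq c\ell_2$.
\end{proof}

By Lemma \ref{test} we have $\fac(E,\rho)\geq m$, and there is a test set of size at most $\fac(E,\rho)^2$. This proves the lower bound of Theorem \ref{coarse} for $k\geq C_0n$.

\subsection{Sections of Small Dimension}

Let $2\leq k\leq C_0n$, so that \eqref{round} holds. The functionals in \eqref{dual} have norm at most $C\sqrt n$, and every unit vector $f\in F$ satisfies $\lambda_i(f)\geq c\sqrt n/\rho$ for some $i$. Each $i$ accounts for a cap of measure at most $e^{-ck/\rho^2}$ in the unit sphere of $F$. So $\fac(E,\rho)\geq\max\{m,e^{ck/\rho^2}\}$. As $\ell_1+\ell_2\leq1+4k/\rho^2$, this completes the lower bound of Theorem \ref{coarse}.

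For small $\eps$ the inequalities \eqref{round} are not enough, and we need to show that the section is curved. The symmetric regions in the next proof are those of Macbeath, a standard device in polytope approximation \cite{BL}.

\begin{lem}\label{curved}
Let $2\leq k\leq C_0n$. Outside a further event of probability at most $2e^{-n}$, we have $\fac(E,1+\eps)\geq(c/\eps)^{j/2}$ for all $\eps>0$.
\end{lem}

\begin{proof}
Realize $F$ as the set of forms $H_a=D^{-1/2}\sum_ia_ig_i$ with $a\in\mathbb{R}^k$, where the $g_i$ are independent standard Gaussian vectors in $U$. Except with probability $e^{-D/2}$ we have $\norm{H_a}_2\leq3\abs a$ for all $a$, and so $\norm{H_a}_\infty\leq C\sqrt n\abs a$.

Put $h(a)=\max H_a$. For $a\neq0$ let $v_a$ be a maximizer of $H_a$, chosen as a measurable function of $H_a$. Define
$$ J_a:\mathbb{R}^k\to v_a^\perp,\qquad J_ab=\nabla H_b(v_a). $$
Then $J_aa=0$. For fixed $a$, the family $(H_b)_{b\perp a}$ is independent of $H_a$. By rotation invariance, given $H_a$, the restriction of $J_a$ to $a^\perp$ is an $(n-1)\times(k-1)$ matrix of independent centered Gaussians with a common variance. This variance is at least $1$, by the Poincar\'e inequality $\int\abs{\nabla f}^2d\sigma\geq(n-1)\norm f_2^2$ on $U$.

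Let $\Delta(a)$ be the product of the $j$ largest singular values of $J_a$. Call $a$ \emph{bad} if $\Delta(a)<(\delta\sqrt n)^j$, where $\delta$ is a small constant. Up to a factor of at least $1$, $\Delta(a)$ is distributed as a product $\chi_M\chi_{M-1}\cdots\chi_{M-j+1}$ of independent chi variables, with $M=\max\{k-1,n-1\}$. If $j\leq n/2$, each factor has at least $n/2$ degrees of freedom, so $a$ is bad with probability at most $n(3\delta)^{n/2}$. If $j>n/2$, the bound $\mathbb{E}\chi_\nu^{-1/2}\leq C\nu^{-1/4}$ gives $\mathbb{E}\Delta(a)^{-1/2}\leq C^j(j!)^{-1/4}$, so $a$ is bad with probability at most $(C\sqrt\delta)^j$. We choose $\delta$ so that both bounds are below $\frac124^{-k}e^{-n}$. Let $B$ be the unit ball of $\mathbb{R}^k$. By Fubini's theorem and Markov's inequality, except with probability $e^{-n}$, the bad points of $B$ have volume at most $\frac124^{-k}\vol B$.

Suppose now that distinct functionals $\lambda_i$ satisfy \eqref{dual} with $\rho=1+\eps$. Divide $B$ into the convex cells $K_i$ on which $\lambda_i(H_a)$ is largest, and discard the cells of volume zero. The average of $\vol(K_i\cap(2z-K_i))$ over $z\in K_i$ is $2^{-k}\vol K_i$. So there is $z_i\in K_i$ such that
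$$ Q_i:=\tfrac12\big((K_i-z_i)\cap(z_i-K_i)\big) $$
has volume at least $4^{-k}\vol K_i$. The sets $z_i+Q_i\subseteq K_i$ have disjoint interiors. Hence those that contain a nonzero point which is not bad have total volume at least $\frac124^{-k}\vol B$.

Let $a\in z_i+Q_i$ be such a point, and let $b\in Q_i$. Both $a+b$ and $a-b$ lie in $K_i$, so $\abs b\leq1$ and
$$ h(a+b)+h(a-b)\leq2(1+\eps)\lambda_i(H_a)\leq2h(a)+C\eps\sqrt n . $$
On the other hand, the gradient of $H_{a\pm b}$ at $v_a$ is $\pm J_ab$, and its second derivatives along great circles are at most $C\sqrt n$. Moving from $v_a$ in the direction of the gradient gives
$$ h(a\pm b)\geq h(a)\pm H_b(v_a)+c\abs{J_ab}^2/\sqrt n . $$
It follows that $\abs{J_ab}\leq C\sqrt{\eps n}$ for all $b\in Q_i$. Thus $Q_i$ lies in the product of a $j$ dimensional ellipsoid and a unit ball of dimension $k-j$. The product of the unit balls of these dimensions lies in $\sqrt2B$, so
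$$ \vol Q_i\leq\frac{(C\sqrt{\eps n})^j}{\Delta(a)}\,2^{k/2}\vol B\leq(C\eps)^{j/2}\,2^{k/2}\vol B . $$
There are therefore at least $\frac122^{-5k/2}(C\eps)^{-j/2}$ cells. Since $k\leq Cj$, the lemma follows.
\end{proof}

As $L\leq2$ in this range, the lower bound of Theorem \ref{fine} is now proved. The events excluded in Lemmas \ref{iso}, \ref{radius} and \ref{curved} have total probability at most $4e^{-n}$.

\section{Matching Approximation Polytopes}

Suppose first that $k<n$, so that $j=k-1$. By \eqref{round}, the convex hull of the point evaluations on $F$ lies between the centered balls of radii $c\sqrt n$ and $C\sqrt n$. We rescale it and apply Theorem \ref{BI} with $\delta=c\eps$. This gives $(C/\eps)^{j/2}$ functionals that satisfy \eqref{dual} with $\rho=1+\eps$, as required in Theorem \ref{fine}.

For Theorem \ref{coarse}, let $b=\lceil C'k/\rho^2\rceil$ with $C'$ a large constant. Note that $k/\rho^2\leq\ell_1$. If $b>k$, the bound $\fac(E,2)\leq C^k$ suffices. Otherwise split $F$ into at most $2k/b$ orthogonal subspaces of dimension at most $b$. In the unit sphere of each, take a $\frac12$-dense set of at most $5^b$ points. Every unit vector of $F$ has inner product at least $\frac12\sqrt{b/(2k)}$ with one of these points. After multiplication by $c\sqrt n$ they satisfy \eqref{dual} with ratio $C\sqrt{k/b}\leq\rho$. So $\log\fac(E,\rho)\leq C(\log m+\ell_1)$.

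\subsection{Test Sets for Large Sections}

Now let $k\geq n$, so that $j=n-1$. Lemmas \ref{iso} and \ref{radius} together give
\begin{equation}\label{zonal}
\norm{f^v}_2\leq C\min\Big\{1,\ n^{-d}\sqrt{\frac\kappa\ell}\Big\}\max_{X_\ell}f\qquad(f\in F,\ v\in S^{n-1},\ 1\leq\ell\leq n).
\end{equation}
This quantity controls how fast $f$ can decrease, on average, as we move away from $v$.

\begin{lem}\label{average}
Let $f\in U$, and let $A$ be the average of $f$ over the cap of radius $\alpha<\pi/2$ about $v$, where $\cos^2\alpha\geq1/n$. Then
$$ f(v)\leq(\cos\alpha)^{-2d}\max\{A,0\}+Cn^{d-1}\tan^2\alpha\,\norm{f^v}_2 . $$
\end{lem}

\begin{proof}
Write $f^v=y(t)=\sum_ia_it^{2i}$. It has the same value at $v$ and the same average over the cap as $f$. So $y(t)\leq A$ for some $t\in[\cos\alpha,1]$. By \eqref{coef} and $nt^2\geq1$,
\begin{align*}
\abs{y(1)-t^{-2d}y(t)}&\leq\sum_{i<d}\abs{a_i}\,t^{2i-2d}(1-t^{2d-2i})\\
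&\leq C\norm{f^v}_2\,\frac{1-t^2}{t^{2d}}\sum_{i<d}(nt^2)^i\leq Cn^{d-1}\frac{1-t^2}{t^2}\norm{f^v}_2 .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{local}
For $0<\eps\leq1$ there is a $(1+\eps)$-test set of size at most $(CL/\eps)^{(n-1)/2}$.
\end{lem}

\begin{proof}
Let $\alpha=c\sqrt{\eps/L}$ with $c$ small, and cover the sphere by $(C/\alpha)^{n-1}$ caps of radius $\alpha$. Double the radius of each cap, and take a $4^{-n}$-net for the uniform probability measure on the doubled cap. By Theorem \ref{net} we may take each net of size at most $C^n$. Their union $X$ has the required size.

Let $f\in F$ with $\max f=f(v)=1$. By \eqref{zonal} with $\ell=n$ we have $n^{d-1}\norm{f^v}_2\leq CL$. By Lemma \ref{average}, the average of $f$ over the cap of radius $\alpha$ about $v$ is at least $1-CL\alpha^2\geq1-\eps/4$. Since $f\leq1$, we have $f>1-\eps/2$ on at least half of this cap. This cap lies in one of the doubled caps, and by \eqref{cap} half of it has relative measure at least $2^{-n}/n\geq4^{-n}$ there. So $\max_Xf>1-\eps/2\geq1/(1+\eps)$.
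\end{proof}

For larger ratios we use nets of the whole sphere. Let $Y_\alpha$ be an $(s_\alpha/D)$-net for $\sigma$, of the size given by Theorem \ref{net}.

\begin{lem}\label{global}
Let $1\leq\ell\leq n$ and $\cos^2\alpha\geq1/n$. Then $X_\ell\cup Y_\alpha$ is a test set for each of the ratios
$$ C\sqrt{\frac\kappa\ell}\qquad\text{and}\qquad C(\cos\alpha)^{-2d}+C\tan^2\alpha\,\min\Big\{n^{d-1},\ \frac1n\sqrt{\frac\kappa\ell}\Big\}. $$
\end{lem}

\begin{proof}
The first ratio follows from \eqref{zonal} and $f(v)\leq\sqrt D\norm{f^v}_2$. For the second, apply Lemma \ref{weight} with $W$ equal to $1/s_\alpha$ times the indicator function of the cap about $v$. This gives $A\leq C\max_{Y_\alpha}f$, and we conclude by Lemma \ref{average} and \eqref{zonal}.
\end{proof}

We can now finish the proofs of the results stated in the introduction.

\begin{proof}[Proof of the upper bound in Theorem \ref{fine} for $k\geq n$]
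Lemma \ref{local} and monotonicity in the ratio cover $\eps\leq C_2$, for any constant $C_2$. For $C_2\leq\eps\leq L$, use Lemma \ref{global} with $\ell=n$ and $\alpha=c\sqrt{\eps/L}$. The second ratio is at most $C+CL\alpha^2$, which is at most $\eps$ if $C_2$ is large and $c$ is small. Since $1/\alpha\leq n^C$, the test set has at most $n^Ce^n+n^C(C/\alpha)^{n-1}\leq(CL/\eps)^{(n-1)/2}$ points.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{coarse} for $k\geq n$]
Let $\ell=\lceil C'(\ell_1+\ell_2)\rceil$ with $C'$ a large constant. If $\ell>n/2$, the bound $\fac(E,1+L)\leq C^n$ suffices. Otherwise use Lemma \ref{global} with $\cos^2\alpha=\ell/n$. By \eqref{cap} we have $s_\alpha\geq e^{-\ell}/(2n)$, so the test set has at most $n^Ce^\ell\leq m^Ce^\ell$ points. If $\ell_1=\kappa/\rho^2$, the first ratio is at most $\rho$. If not, then $\ell\geq C'n\rho^{-1/d}$ and $\ell\geq C'\ell_2$, so the second ratio is at most
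\[ C\Big(\frac n\ell\Big)^d+C\min\Big\{\frac{n^d}\ell,\ \sqrt{\frac\kappa{\ell^3}}\Big\}\leq\rho .\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
Suppose $L\leq\max\{3,\rho\}$, as is the case for $m\leq n^3$. Theorem \ref{fine} with $\eps=\min\{1,\rho-1\}$ gives $\log\fac(E,\rho)=O(j)$, and Theorem \ref{coarse} at the ratio $\rho+4$ gives $\log\fac(E,\rho)=\Omega(j)$. For larger $L$, apply Theorem \ref{fine} with $\eps=\rho-1$.
\end{proof}

\begin{rem}
At $\rho=1+L$ we have $\ell_1\geq cj$ if $\kappa\leq n^3$, and $\ell_2\geq cj$ if $\kappa\geq n^3$. So $\log\fac(E,1+L)\geq cj$. Together with Theorem \ref{fine}, this shows that $\log\fac(E,1+\eps)$ is within a constant factor of $j\log(2L/\eps)$ for all $0<\eps\leq L$.
\end{rem}

\begin{rem}
The superexponential bounds do not hold for every section of large dimension. Let $F$ be the space of harmonic forms of degree $2d$, which has codimension $O(N/n^2)$. For $f\in F$ the form $f^v$ is a multiple of the zonal harmonic, so $\norm{f^v}_2=\abs{f(v)}/\sqrt{\dim F}$. The proof of Lemma \ref{local} then works with $1$ in place of $L$, and gives $\fac(\mathbb{R}r\oplus F,1+\eps)\leq(C/\eps)^{(n-1)/2}$ for $\eps\leq1$.
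\end{rem}

\section{Polytopes from Uniform Samples}

The test sets used above for $m>n$ do not depend on $E$. For $m\leq n$ we adapted the polytope to $E$. We end by showing that uniform sampling cannot match those bounds when $m$ is much smaller than $n$.

\begin{thm}\label{sample}
Let $d\geq2$, $n\geq C$ and $3\leq m\leq n$. With probability at least $1-2e^{-n}$, a random section $E$ has the following property. Draw $M$ independent uniform points of $S^{n-1}$, and let $K=\{f\in F:\lambda_i(f)\geq-1\text{ for all }i\}$, where the $\lambda_i$ are finitely many convex combinations of the evaluations at these points. Then $K$ satisfies \eqref{sandwich} with probability at most $Me^{-cn/\rho^2}$.
\end{thm}

\begin{proof}
Fix $f\in F$ with $\max f=1$. By \eqref{round} we have $\norm f_\infty\leq C$, so \eqref{levy} gives $\sigma\{f\geq1/\rho\}\leq e^{-cn/\rho^2}$. If \eqref{dual} holds, one of the $M$ points lies in this set.
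\end{proof}

\begin{rem}
Each functional in the random polytope of \cite[Theorem 1.6]{ergur} is a convex combination of $m$ uniformly random evaluations. For fixed $m$, $d$ and ratio, the number of functionals stated there is bounded independently of $n$, by \eqref{holder}. Theorem \ref{sample} shows that $e^{\Omega(n)}$ are needed, so that statement fails for typical $E$. The step that does not go through is in the proof of \cite[Corollary 6.3]{ergur}, where the measure of a homothetic copy of a set is estimated as if the sampling measure scaled like volume.
\end{rem}

\end{document}
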